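# Critical Initialization of LayerNorm Residual Networks at Finite Width: Exact Exponents and a Kosterlitz–Thouless Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

At infinite width, LayerNorm on preactivations combined with residual connections makes a network critical for every initialization: its averaged partial Jacobian norm (APJN) grows as a power of depth. We ask whether this remains true when the width $N$ is fixed and the depth tends to infinity, and we find that it does not. We derive an exact finite-width recurrence relation for the APJN of stacked Pre-LN MLP blocks with any Lipschitz activation. Under a mild lower bound on the hidden width, its solution shows that the network is critical if and only if its infinite-width exponent $g$ is at most $g_c=(N-3)^2/(8(N-2))$. Below $g_c$ we obtain the critical exponent in closed form. At $g_c$ there is a logarithmic correction. Above $g_c$ the APJN grows exponentially, and the correlation length has a Berezinskii–Kosterlitz–Thouless singularity. The transition is driven by rare initializations, and the usual one-layer test of criticality does not detect it.

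## 1 Introduction

In an infinitely wide random network, each layer multiplies the mean squared Jacobian by a deterministic factor. The network is *critical* if the product of these factors is algebraic in depth, and *chaotic* if it grows exponentially. Criticality usually requires tuning the weight and bias variances. Doshi, He and Gromov [1] showed that no tuning is needed when LayerNorm is combined with residual connections of unit strength. The variance of the residual stream grows linearly and LayerNorm divides by it, so the factor in layer $l$ is about $1+g/l$ and the product grows as $l^g$.

At finite width the norm of the residual stream is random. It can stay small for many layers, and the derivative of LayerNorm is then large in each of them. Such events are unlikely, but they carry large Jacobians. We determine which of these two effects wins.

We consider the residual block used in the feed-forward layers of Transformers and the channel-mixing layers of MLP-Mixer:
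$$
h^{l+1}=h^l+W^{l+1}\phi\big(V^{l+1}\tilde h^l+c^{l+1}\big)+b^{l+1},\qquad \tilde h=\sqrt N\,\frac{\Pi h}{|\Pi h|}. \tag{1}
$$
Here $h^l\in\mathbb R^N$, and $\Pi$ subtracts the mean of the coordinates, so $\tilde h=\mathrm{LayerNorm}(h)$. The entries of $V^l\in\mathbb R^{M\times N}$ and $W^l\in\mathbb R^{N\times M}$ are $\mathcal N(0,\sigma_w^2/N)$ and $\mathcal N(0,\sigma_w^2/M)$. The biases are $\mathcal N(0,\sigma_b^2)$, and all parameters are independent. For an input $x\in\mathbb R^{N_0}$, an affine input layer gives $h^1\sim\mathcal N(0,\mathcal K^1I)$, where $\mathcal K^1=\sigma_w^2|x|^2/N_0+\sigma_b^2$. The activation $\phi$ is Lipschitz and not constant.

We also treat the one-matrix block of [1] for two scale-invariant activations:
$$
h^{l+1}=h^l+W^{l+1}\phi(\tilde h^l)+b^{l+1},\qquad \phi(z)=|z|\ \text{ or }\ \phi(z)=z. \tag{2}
$$
In this case $W^l\in\mathbb R^{N\times N}$ has entries $\mathcal N(0,\sigma_w^2/N)$.

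### 1.1 Results

**Definition 1.1** (APJN [1]). For $1\le l_0\le l$,
$$
\mathcal J^{l_0,l}=\frac1N\,\mathbb E\left\|\frac{\partial h^l}{\partial h^{l_0}}\right\|_F^2 ,
$$
where the expectation is over initializations.

**Definition 1.2.** For network (1), let $Z\sim\mathcal N(0,\sigma_w^2+\sigma_b^2)$ and set
$$
A=\sigma_w^4\,\mathbb E\phi'(Z)^2,\qquad B=\sigma_w^2\,\mathbb E\phi(Z)^2+\sigma_b^2,\qquad \kappa=\frac{\mathbb E\phi(Z)^4}{(\mathbb E\phi(Z)^2)^2}.
$$
For network (2), set $A=\sigma_w^2$ and $B=\sigma_w^2+\sigma_b^2$. In both cases the *gain* is $g=A/B$.

The gain is the growth exponent of the APJN at infinite width. Below, $\asymp$ means that the ratio of the two sides stays between positive constants independent of $l$.

**Theorem 1.3** (Main result). *Let $N\ge4$ and $\sigma_w>0$. Consider either network (1) with $\sigma_b>0$ and*
$$
M\ \ge\ 16\,\kappa\,\log\big(eB/\sigma_b^2\big), \tag{3}
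$$
*or network (2) with $\mathcal K^1>0$. Put*
$$
g_c=\frac{(N-3)^2}{8(N-2)} .
$$
*For fixed $x$ and $l_0$, the following hold as $l\to\infty$.*

1. *If $g<g_c$, then*
$$
\mathcal J^{l_0,l}\asymp l^{\alpha},\qquad \alpha=\frac{N-3}{4}\left(1-\sqrt{1-g/g_c}\right).
$$
2. *If $g=g_c$, then $\mathcal J^{l_0,l}\asymp l^{(N-3)/4}/\log l$.*
3. *If $g>g_c$, then $\mathcal J^{l_0,l}=e^{l/\xi+o(l)}$, where $0<\xi<\infty$ does not depend on $x$ or $l_0$. As $g\downarrow g_c$,*
$$
\log\xi=\frac{4\pi}{(N-3)\sqrt{g/g_c-1}}+O(1).
$$

*For a fixed architecture, the $O(1)$ term is uniform on compact sets of admissible $(\sigma_w,\sigma_b)$.*

**Remark 1.4.** Condition (3) does not involve $N$. Once it holds, $g_c$ and $\alpha$ are exactly independent of $M$, and the activation enters only through $g$. Exponential growth for $g>g_c$ does not require (3) and holds for every $M\ge1$.

**Remark 1.5.** At fixed $g$ we have $\alpha=g+(g+2g^2)/N+O(N^{-2})$, which recovers the infinite-width exponent. (In the sign convention of [1], $\zeta=-\alpha$.) The transition is a branch point of $\alpha$, so no finite order of this expansion shows it.

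### 1.2 Related Work

The APJN and the everywhere-critical regime are due to [1], following the mean-field study of residual networks by Yang and Schoenholz [2]. Alekseev [3] extended the power law to Pre-LN Transformers in a large-width mean-field approximation. These works take the width to infinity first, so Theorem 1.3 does not contradict them.

Finite-width effects on gradients have mostly been studied without normalization, where they are governed by the ratio of depth to width [4, 5, 6]. Caesar [7] computed the order-$1/N$ shift of the edge of chaos for plain networks, and stressed that averages can be dominated by rare networks. Hayou [8] took the depth to infinity at fixed width, with rescaled branches and no normalization, and found that forward norms change behavior between widths 3 and 4. To our knowledge, the exact exponent and the transition in Theorem 1.3 are new.

The mechanism behind the transition is known in other settings. The heat equation with an inverse-square potential has a threshold at the Hardy constant [9]. See [10] for heat kernel estimates and [11] for a lattice version. Kaplan, Lee, Son and Stephanov [12] explain Berezinskii–Kosterlitz–Thouless (BKT) scaling for this potential as the merging of two fixed points of a quadratic flow. We take that picture from them. We also use two standard devices: conditioning a Gaussian matrix on its action on one vector, and writing a normalization denominator as a Laplace integral, as was done for BatchNorm in [13].

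Our contribution is the exact reduction of a nonlinear finite network to this mechanism, together with the proof that discrete layers and finite hidden width do not move the threshold. The proofs do not rely on theorems from these references.

## 2 Recurrence Relations

Here we derive a recurrence relation for the APJN that holds at every width $N\geq 4$. Proofs are in Appendix A. One block is summarized by three random numbers.

**Definition 2.1.** For network (1), let $z\in\mathbb R^M$ have independent coordinates distributed as $Z$, and set
$$
S=\frac{\sigma_w^2|\phi(z)|^2/M+\sigma_b^2}{B},\qquad T=\frac{\sigma_w^4|\phi'(z)|^2}{MA},\qquad R=\frac{\sigma_w^6}{M^2AB}\sum_{j}\phi(z_j)^2\phi'(z_j)^2,
$$
and $\beta=\sigma_b^2/B$. For network (2), set $S=T=1$, $R=0$ and $\beta=\min(1,\mathcal K^1/B)$. In both cases let
$$
t_l=\mathcal K^1/B+S_1+\dots+S_{l-1},\qquad \nu=\frac{N-3}{2},\qquad \gamma=\frac{N-2}{N-3}\,g,
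$$
where the $S_i$ are independent copies of $S$. Let $U$ be independent of everything else, with density $\nu u^{\nu-1}$ on $(0,1)$.

These definitions give
$$
\mathbb ES=\mathbb ET=1,\qquad 0\le R\le ST,\qquad S\ge\beta,\qquad t_l\ge\beta l,\qquad 4\gamma/\nu=g/g_c.
$$
We set $R/T=0$ when $T=0$.

The recurrence closes because the LayerNorm denominator turns a Gaussian into a mixture of narrower Gaussians.

**Lemma 2.2.** *Let $p_t$ be the density of $\mathcal N(0,tI)$ in dimension $d=N-1$. Then*
$$
\frac{p_t(X)}{|X|^2}=\frac{\mathbb E\,p_{tU}(X)}{(N-3)\,t}.
$$

**Theorem 2.3.** *Define $u_n(t,r)$ for $t\ge\beta$ and $0\le r\le t$ by $u_0=1$ and*
$$
u_{n+1}(t,r)=\mathbb E\,u_n(t+S,r)+\frac\gamma t\Big(1-\frac rt\Big)\,\mathbb E\big[T\,u_n(tU+S,R/T)\big]. \tag{4}
$$
*Write $u_n(t)=u_n(t,0)$. Then, for every $M\ge1$,*
$$
\mathcal J^{l_0,l_0+n}=\mathbb E\,u_n(t_{l_0}).
$$

The variable $t$ is the variance of the preactivations in units of $B$. The infinite-width values $U=S=T=1$, $R=0$, $\gamma=g$ give $u_{n+1}(t)=(1+g/t)\,u_n(t+1)$, which is the recurrence of [1]. At finite width, each passage of the gradient through a residual branch shrinks $t$ by the factor $U$. This increases the weight $\gamma/t$ of the next passage.

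**Remark 2.4.** For network (2), Eq. (8) below gives
$$
\mathcal J^{l_0,l}=\mathbb E\prod_{k=l_0}^{l-1}\Big(1+\frac{g(N-2)}{|X^k|^2}\Big),
$$
where $X^k=\Pi h^k/\sqrt B$ is a Gaussian random walk in dimension $N-1$. The condition $g\le g_c$ says that the coupling $g(N-2)$ is at most the Hardy constant $(N-3)^2/8$ of $-\frac12\Delta$.

### 2.1 The One-Layer Diagnostic

In [1], criticality is diagnosed by checking that the APJN across one late layer is close to $1$. This test does not see the transition, and neither does the growth of a typical Jacobian.

**Proposition 2.5.** *For every $g$ and $M$,*
$$
\mathcal J^{l,l+1}=1+\frac\gamma l+O(l^{-2}),\qquad 
\mathbb E\log\Big(1+\Big\|\frac{\partial h^l}{\partial h^{l_0}}\Big\|_F^2\Big)\le\frac{gN}{N-3}\log l+O(1).
$$

The product of the one-layer APJNs is therefore of order $l^\gamma$ in all three cases of Theorem 1.3. It has the wrong exponent even for $g<g_c$, because $\alpha>\gamma$. By Markov's inequality, the exponential growth for $g>g_c$ comes from initializations of vanishing probability.

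### 2.2 Scaling Near the Transition

We study (4) through the generating function
$$
G_\varepsilon(t)=\sum_{n\ge0}(1+\varepsilon)^{-n-1}u_n(t),\qquad \ell=\log(1/\varepsilon).
$$
After a Laplace transform in $t$, it is bounded on both sides in terms of a running exponent $\rho(s)$, where $s$ plays the role of log-depth. Up to corrections localized near $s=0$ and $s=\ell$, this exponent obeys
$$
\frac{d\rho}{ds}=\rho^2-\nu\rho+\gamma\nu=\Big(\rho-\frac\nu2\Big)^2+\eta^2,\qquad \eta^2=\frac{\nu^2}{4}\Big(\frac g{g_c}-1\Big). \tag{5}
$$
For $g<g_c$ the stable fixed point is $\alpha$. At $g_c$ it merges with the unstable fixed point $\nu-\alpha$. For $g>g_c$ the flow blows up after a time close to $\pi/\eta$. Appendix B makes this precise as follows.

**Proposition 2.6.** *Under the assumptions of Theorem 1.3, there are positive constants $c$ and $C$, independent of $\varepsilon$ and of $t\ge\beta$, with the following properties.*

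*(a) Let $\Lambda(n)=n^\alpha$ if $g<g_c$, and $\Lambda(n)=n^{\nu/2}/\log n$ if $g=g_c$. For small $\varepsilon$,*
$$
c\,e^{-t}\Lambda(1/\varepsilon)\le\varepsilon\, G_\varepsilon(t)\le C\Lambda(1/\varepsilon).
$$

*(b) If $g>g_c$ and $\ell>\pi/\eta+C$, then $G_\varepsilon(t)=\infty$. This part does not require (3).*

*(c) If $g_c<g\le\frac65g_c$ and $0\le\ell\le\pi/\eta-C$, then $\sup_tG_\varepsilon(t)<\infty$.*

## 3 Phase Diagrams

**One-matrix blocks.** For network (2), $g=\sigma_w^2/(\sigma_w^2+\sigma_b^2)\le1$. The threshold $g_c$ increases with $N$. It equals $8/9$ at $N=11$ and $81/80$ at $N=12$. So among widths $N\ge4$, this network is everywhere-critical if and only if $N\ge12$. For $4\le N\le11$ it is chaotic exactly in the wedge
$$
\sigma_b^2<(1/g_c-1)\,\sigma_w^2 .
$$
At $N=12$ and $\sigma_b=0$ the APJN is of order $l^2$, whereas infinite width predicts $l$.

**ReLU.** For network (1), $\kappa=6$ and
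$$
g=\frac{\sigma_w^4}{\sigma_w^4+\sigma_w^2\sigma_b^2+2\sigma_b^2},
$$
which takes every value in $(0,1)$. For $N\ge12$, every initialization satisfying (3) is critical. For $4\le N\le11$ there is a chaotic phase at every hidden width.

**erf and sine.** Fix $\sigma_b>0$ and let $\sigma_w\to\infty$. For erf, $\mathbb E\phi'(Z)^2=\frac4\pi(1+4\sigma_w^2+4\sigma_b^2)^{-1/2}$ and $\mathbb E\phi(Z)^2\to1$, so $g\sim2\sigma_w/\pi$. For sine, $g\sim\sigma_w^2$. The gain is unbounded, so **these networks have a chaotic phase at every finite width $N\ge4$**.

To locate it, take $M=4N$ with $N$ large. The constant $\kappa$ is bounded in $\sigma_w$, so (3) holds for all $\sigma_w\le N$. The transition is at $\sigma_w=(\pi/16+o(1))N$ for erf and at $\sigma_w^2=(1/8+o(1))N$ for sine.

## 4 Conclusions

The APJN of a Pre-LN residual network satisfies a closed recurrence relation at finite width. From it we showed that (i) the critical exponent is an explicit algebraic function of gain and width, (ii) the critical phase ends at a Hardy threshold, where the exponent reaches $(N-3)/4$, (iii) the correlation length beyond the threshold has a BKT singularity, and (iv) one-layer APJNs miss this transition. The limits of large width and large depth therefore give the same exponent at fixed gain, but a fixed width supports criticality only for gains up to about $N/8$.

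## 5 Limitations and Future Work

Theorem 1.3 concerns the mean squared Jacobian at initialization and makes no claim about training. The transition requires a gain of order $N$, so it lies far from standard initializations of wide networks. We use LayerNorm without a regularizing constant, as in [1], and we have not optimized (3).

For the one-matrix block with a general activation, the law of a step depends on the direction of $h^l$. Our recurrence does not apply there, and the threshold remains open. Attention layers and higher moments of the Jacobian are also left for future work.

## References

[1] D. Doshi, T. He, A. Gromov. Critical initialization of wide and deep neural networks using partial Jacobians: general theory and applications. NeurIPS 2023. arXiv:2111.12143.

[2] G. Yang, S. Schoenholz. Mean field residual networks: on the edge of chaos. arXiv:1712.08969.

[3] S. Alekseev. Subcritical signal propagation at initialization in normalization-free Transformers. arXiv:2604.11890.

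[4] B. Hanin. Which neural net architectures give rise to exploding and vanishing gradients? NeurIPS 2018.

[5] D. Roberts, S. Yaida, B. Hanin. The principles of deep learning theory. arXiv:2106.10165.

[6] M. Li, M. Nica, D. Roy. The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. arXiv:2106.04013.

[7] A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582.

[8] S. Hayou. On the infinite-depth limit of finite-width neural networks. arXiv:2210.00688.

[9] P. Baras, J. Goldstein. The heat equation with a singular potential. Trans. Amer. Math. Soc. 284, 1984.

[10] K. Ishige, Y. Kabeya, E. M. Ouhabaz. The heat kernel of a Schrödinger operator with inverse square potential. arXiv:1602.04172.

[11] C. Lizama. A discrete Baras–Goldstein theorem and the sharp lattice Hardy threshold. arXiv:2611.35379.

[12] D. Kaplan, J.-W. Lee, D. Son, M. Stephanov. Conformality lost. arXiv:0905.4752.

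[13] G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, S. Schoenholz. A mean field theory of batch normalization. ICLR 2019.

## Appendix A: Technical Details for the Recurrence Relation

### A.1 One Block

Let $J_l$ be the matrix of the derivative $\partial h^l/\partial h^{l_0}$, acting on column vectors, and let $C_l=J_lJ_l^\top$. Put $X^l=\Pi h^l/\sqrt B$. This vector lies in the space $\mathbf 1^\perp$ of dimension $d=N-1$. Let
$$
P=\Pi-XX^\top/|X|^2 ,
$$
an orthogonal projection of rank $d-1$. Let $\mathcal F_l$ be generated by the parameters of layers up to $l$. Almost surely $X^l\neq0$ and $\phi$ is differentiable at every preactivation, because these variables have densities.

**Lemma A.1.** *Let $z=V^{l+1}\tilde h^l+c^{l+1}$ and $\delta=(h^{l+1}-h^l)/\sqrt B$. Then $(z,\delta)$ is independent of $\mathcal F_l$, the vector $z$ is distributed as in Definition 2.1, and $\delta\sim\mathcal N(0,SI)$ given $z$. Moreover,*
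$$
\mathbb E[C_{l+1}\mid\mathcal F_l,z,\delta]=C_l+g\,\frac{\operatorname{tr}(PC_l)}{|X^l|^2}\Big[TI+R\Big(\frac{\delta\delta^\top}{S^2}-\frac IS\Big)\Big]. \tag{6}
$$
*The same holds for network (2), with $z$ omitted.*

*Proof.* Condition on $\mathcal F_l$ and drop the layer indices. The laws of $z$ and $\delta$ follow from $|\tilde h|^2=N$.

The derivative of LayerNorm is $\sqrt N P/|\Pi h|$. With $D=\operatorname{diag}\phi'(z)$, the derivative of the block is therefore
$$
I+\frac{\sqrt N}{|\Pi h|}\,WDVP .
$$
Since $P\tilde h=0$, the centered Gaussian matrix $VP$ is independent of $(z,W,b)$. Averaging over $VP$ removes the cross terms in $C_{l+1}$ and leaves
$$
C_l+\frac{\sigma_w^2\operatorname{tr}(PC_l)}{B|X|^2}\,WD^2W^\top. \tag{7}
$$
Given $z$ and $\delta$, the rows of $W$ are independent Gaussian vectors. Row $i$ has mean and covariance
$$
\frac{\sigma_w^2\,\delta_i}{M\sqrt B\,S}\,\phi(z),\qquad \frac{\sigma_w^2}{M}I-\frac{\sigma_w^4}{M^2BS}\,\phi(z)\phi(z)^\top .
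$$
Hence
$$
\sigma_w^2\,\mathbb E[WD^2W^\top\mid z,\delta]=A\big[TI+R(\delta\delta^\top/S^2-I/S)\big].
$$
Substituting this into (7) gives (6).

For network (2), $D=\operatorname{diag}\phi'(\tilde h)$ is a diagonal matrix of signs and $\phi(\tilde h)=D\tilde h$. The matrix $W'=WD$ has the same law as $W$, and $W'P$ is independent of $\sqrt B\,\delta=W'\tilde h+b$. Averaging over $W'P$ gives (6) with $S=T=1$ and $R=0$. ∎

### A.2 The Recurrence

*Proof of Lemma 2.2.* Since $\nu-1-d/2=-2$,
$$
\mathbb E\,p_{tU}(X)=\nu(2\pi t)^{-d/2}\int_0^1u^{-2}e^{-|X|^2/(2tu)}\,du=\frac{2\nu t}{|X|^2}\,p_t(X).\qquad∎
$$

*Proof of Theorem 2.3.* The bracket in (6) has mean $I$. So $N^{-1}\mathbb E\operatorname{tr}C_l$ and $d^{-1}\mathbb E\operatorname{tr}(\Pi C_l\Pi)$ have the same increments in $l$. Both equal $1$ at $l=l_0$, so they coincide, and we may work on $\mathbf 1^\perp$.

Define a matrix-valued density by $Q_l(X)\,dX=\mathbb E[\Pi C_l\Pi;\,X^l\in dX]$. The Hessian of $p_S$ is $\nabla\nabla p_S=(XX^\top/S^2-I/S)\,p_S$. Thus (6) reads $Q_{l+1}=\mathcal LQ_l$, where
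$$
\mathcal LQ=\mathbb E[p_S]*Q+g\,\mathbb E\big[(TI+R\nabla\nabla)p_S\big]*\frac{\operatorname{tr}(PQ)}{|X|^2}. \tag{8}
$$
Because $R\le ST$, the kernel $(TI+R\nabla\nabla)p_S$ is positive semidefinite. So $\mathcal L$ preserves pointwise positive semidefiniteness, and Tonelli's theorem justifies the interchanges below.

For $0\le r\le t$ consider the positive semidefinite densities
$$
Q_{t,r}=(I+r\nabla\nabla)p_t=\big[(1-r/t)I+rXX^\top/t^2\big]p_t .
$$
They satisfy
$$
\frac1d\int\operatorname{tr}Q_{t,r}=1,\qquad p_S*Q_{t,r}=Q_{t+S,r},\qquad \operatorname{tr}(PQ_{t,r})=(d-1)\Big(1-\frac rt\Big)p_t .
$$
Lemma 2.2 now gives
$$
\mathcal LQ_{t,r}=\mathbb E\,Q_{t+S,r}+\frac\gamma t\Big(1-\frac rt\Big)\mathbb E\big[T\,Q_{tU+S,R/T}\big].
$$
Therefore $u_n(t,r)=d^{-1}\int\operatorname{tr}\mathcal L^nQ_{t,r}$ solves (4).

Finally, Lemma A.1 shows that $X^{l_0}$ has density $\mathbb E\,p_{t_{l_0}}$. Hence $Q_{l_0}=\mathbb E\,Q_{t_{l_0},0}$, and the theorem follows. ∎

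**Lemma A.2.** *The functions $u_n$ have the following properties.*

1. $1\le u_n\le u_{n+1}\le(1+\gamma/\beta)^{n+1}$.
2. $(1-r/t)\,u_n(t)\le u_n(t,r)\le u_n(t)$.
3. $u_n(t)\le(t'/t)^{d/2}u_n(t')$ *whenever* $t\le t'$.
4. $L_-^n1\le u_n(\cdot)\le L_+^n1$, *where*
$$
L_+u(t)=\mathbb E\,u(t+S)+\frac\gamma t\,\mathbb E\big[T\,u(tU+S)\big],
$$
$$
L_-u(t)=\mathbb E\,u(t+S)+\gamma\,\mathbb E\Big[TU\,\frac{u(tU+S)}{tU+S}\Big].
$$

*Proof.* Part 1 holds because (4) is linear and order-preserving, and $1\le u_1\le1+\gamma/\beta$.

Part 2 follows from (4) by induction, using $1-r/(t+S)\ge1-r/t$.

Part 3 follows from $p_t\le(t'/t)^{d/2}p_{t'}$ and the positivity of $\mathcal L$.

For part 4, insert part 2 into (4) at $r=0$. Since $R/T\le S$,
$$
1-\frac{R/T}{tU+S}\ge\frac{tU}{tU+S}.
$$
Thus $L_-u_n\le u_{n+1}\le L_+u_n$, and both operators preserve order. ∎

### A.3 The Diagnostic

*Proof of Proposition 2.5.* We have $\mathbb E(t_l-l)=O(1)$, $\mathbb E(t_l-l)^2=O(l)$ and $t_l\ge\beta l$. The identity
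$$
\frac1t=\frac1l-\frac{t-l}{l^2}+\frac{(t-l)^2}{l^2t}
$$
then gives $\mathbb E\,t_l^{-1}=l^{-1}+O(l^{-2})$. The first claim follows from $u_1(t)=1+\gamma/t$.

By (6), $\mathbb E[\operatorname{tr}C_{l+1}\mid\mathcal F_l]\le(1+gN/|X^l|^2)\operatorname{tr}C_l$. Jensen's inequality and Lemma 2.2 give
$$
\mathbb E\log(1+\operatorname{tr}C_{l+1})-\mathbb E\log(1+\operatorname{tr}C_l)\le gN\,\mathbb E|X^l|^{-2}=\frac{gN}{N-3}\,\mathbb E\,t_l^{-1}.
$$
Summing over $l$ proves the second claim. ∎

## Appendix B: Critical Exponents and Correlation Length

### B.1 Laplace Representation

For $y\ge0$ put
$$
m(y)=\mathbb E\,e^{-Sy},\qquad q(y)=\mathbb E[Te^{-Sy}].
$$
The next lemma is the only place where (3) is used.

**Lemma B.1.** *Under the assumptions of Theorem 1.3, for all $y>0$,*
$$
\frac{y\,q(y)}{1-m(y)}\le e^{-\beta y/16}.
$$

*Proof.* For network (2) the left side is $y/(e^y-1)\le e^{-y/2}$.

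For network (1), write $S=\beta+M^{-1}\sum_jY_j$ with $Y_j=\sigma_w^2\phi(z_j)^2/B$. Then $\mathbb EY_j=1-\beta$ and $\mathbb EY_j^2\le\kappa$. With $\chi=\mathbb E\,e^{-yY_1/M}$ we have $m=e^{-\beta y}\chi^M$.

The variable $T$ is an average of nonnegative terms of mean one, each depending on a single $z_j$. Therefore $q\le e^{-\beta y}\chi^{M-1}\le m^{1-1/M}$. Put $\psi=-\log m$. Using $1-e^{-\psi}\ge\psi e^{-\psi/2}$ and $M\ge4$, we get
$$
\frac{yq}{1-m}\le\frac y\psi\,e^{-\psi/4}.
$$
The function $\psi$ is increasing and satisfies
$$
\psi\ge\beta y,\qquad \psi\ge\beta y+M(1-\chi)\ge y\Big(1-\frac{\kappa y}{2M}\Big).
$$

If $y\le M/\kappa$, then $\psi\ge y/2$ and $y/\psi\le e^{\kappa y/M}\le e^{y/16}$. The ratio is then at most $e^{-y/16}$.

If $y\ge M/\kappa$, then $\psi\ge M/(2\kappa)\ge8\log(1/\beta)$. The ratio is then at most $\beta^{-1}e^{-\psi/8}e^{-\psi/8}\le e^{-\beta y/8}$. ∎

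Suppose $u(t)=\int e^{-ty}f(dy)$ for a nonnegative measure $f$ on $[0,\infty)$. We use the identities
$$
\frac{e^{-tUy'}}{t}=\int_{Uy'}^\infty e^{-ty}\,dy,\qquad \frac{u(t)}t=\int_0^\infty e^{-ty}f([0,y])\,dy .
$$
The first applies to $L_+$ and the second to $L_-$. They show that $L_\pm u$ are the Laplace transforms of the nonnegative measures
$$
\hat L_+f=mf+\gamma\,\mathbb E[\Phi_+(y/U)]\,dy,\qquad\quad\ \ \Phi_+(y)=\int_{[0,y]}q\,df,
$$
$$
\hat L_-f=mf+\gamma\,\mathbb E[(q\Phi_-)(y/U)]\,dy,\qquad \Phi_-(y)=f([0,y]).
$$
For any $\Psi\ge0$, a change of variables gives
$$
\mathbb E\,\Psi(y/U)=\nu y^\nu\int_y^\infty\Psi(y')\,y'^{-\nu-1}dy'. \tag{9}
$$

Let $\delta_0$ be the unit mass at $0$, and define $f_\pm=\sum_n(1+\varepsilon)^{-n-1}\hat L_\pm^n\delta_0$. By Lemma A.2,
$$
\int e^{-ty}f_-(dy)\le G_\varepsilon(t)\le\int e^{-ty}f_+(dy). \tag{10}
$$
From now on $y=e^{-s}$, primes denote $d/ds$, and
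$$
k_+=\frac{y\,q}{\varepsilon+1-m},\qquad k_-=\frac{y}{\varepsilon+1-m}.
$$

### B.2 Upper Bounds in Proposition 2.6

Lemma B.1 and $q\le1$ give
$$
k_+\le\min\big(e^{-\beta y/16},\,e^{\ell-s}\big).
$$
This has three consequences:

- $k_+\le1$ everywhere.
- The integral of $k_+$ over $s\notin[0,\ell]$ is bounded uniformly in $\ell\ge0$.
- $k_+\le\frac12$ outside $[s_0,\ell+1]$, where $s_0=-\log(16/\beta)$.

**Lemma B.2.** *Suppose $\rho:\mathbb R\to(0,\nu]$ is locally Lipschitz and, almost everywhere,*
$$
\rho'\ge k_+\rho^2-\nu\rho+\gamma\nu. \tag{11}
$$
*Then $\varepsilon\,G_\varepsilon(t)\le C\exp\int_{\mathbb R}k_+\rho\,ds$ for all $t\ge\beta$, with $C$ independent of $\varepsilon$ and $\rho$.*

*Proof.* Define
$$
\Phi(y)=\frac1\varepsilon\exp\int_s^\infty k_+\rho,\qquad F=\rho\,\Phi,\qquad f=\frac{\delta_0}\varepsilon+\frac{F\,dy}{\varepsilon+1-m}.
$$
Then $d\Phi/dy=qF/(\varepsilon+1-m)$, so $\Phi(y)=\int_{[0,y]}q\,df$.

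By (11), $(e^{\nu s}F)'\ge\gamma\nu e^{\nu s}\Phi$. Integrate from $s=-\infty$, and use $F\ge0$ and (9). This gives $F\ge\gamma\,\mathbb E\Phi(y/U)$. Hence $(1+\varepsilon)f\ge\delta_0+\hat L_+f$, and iteration gives $f\ge f_+$.

The mass of $f$ on $[0,1]$ is at most $\Phi(\infty)/q(1)$. Its density on $(1,\infty)$ is at most $\nu\Phi(\infty)/(1-m(1))$. The claim now follows from (10). ∎

It remains to choose $\rho$.

**Case $g<g_c$.** The constant $\rho=\alpha$ satisfies (11), because $\alpha^2-\nu\alpha+\gamma\nu=0$ and $k_+\le1$. Then $\int k_+\rho\le\alpha\ell+C$, which is the upper bound in (a).

**Case $g_c\le g\le\frac65g_c$.** Here $\gamma\le\frac3{10}\nu$. Wherever $k_+\le\frac12$, every constant in $[\frac25\nu,\nu]$ therefore satisfies (11). Take $\rho=\frac25\nu$ for $s\le s_0$, let $\rho$ solve (5) on $[s_0,\ell+1]$, and keep it constant afterwards. This function is admissible in Lemma B.2 provided that it does not exceed $\nu$ by time $\ell+1$.

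If $\eta=0$, the middle piece is
$$
\rho=\frac\nu2-\frac1{s-s_0+10/\nu}.
$$
It is admissible for every $\ell$, and $\int k_+\rho\le\frac\nu2\ell-\log\ell+C$ for $\ell\geq 1$. This is the upper bound in (a) at $g=g_c$.

If $\eta>0$, the time needed to go from $\frac25\nu$ to $\nu$ is
$$
\frac1\eta\Big(\arctan\frac{\nu}{10\eta}+\arctan\frac\nu{2\eta}\Big)\ge\frac\pi\eta-\frac{12}\nu .
$$
This proves (c) with $C=1+\log(16/\beta)+12/\nu$.

### B.3 Lower Bounds in Proposition 2.6

This subsection does not use (3). We may assume $G_\varepsilon(t)<\infty$. By (10), $f_-$ is then locally finite. Put
$$
\Phi(y)=f_-([0,y]),\qquad F(y)=\gamma\,\mathbb E[(q\Phi)(y/U)].
$$
The identity $(1+\varepsilon)f_-=\delta_0+\hat L_-f_-$ gives
$$
\Phi(y)=\frac1\varepsilon+\int_0^y\frac{F}{\varepsilon+1-m}\,dy'.
$$
In particular $F$ is finite almost everywhere. By (9), $y^{-\nu}F$ is monotone, so $F$ is finite for all $y>0$. Both $F$ and $\Phi$ are therefore positive and $C^1$ on $(0,\infty)$, with
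$$
\Phi'=-k_-F,\qquad F'=-\nu F+\gamma\nu q\Phi .
$$
It follows that $\rho=F/\Phi$ is a positive solution, finite on all of $\mathbb R$, of
$$
\rho'=k_-\rho^2-\nu\rho+\gamma\nu q. \tag{12}
$$
Also, by (10),
$$
\varepsilon\,G_\varepsilon(t)\ge\varepsilon\,e^{-t}\Phi(1)\ge e^{-t}\exp\int_0^\ell k_-\rho\,ds. \tag{13}
$$

Since $1-m\le y$, the coefficients in (12) satisfy
$$
k_-\ge1-e^{s-\ell},\qquad q\ge1-\mathbb E[ST]\,e^{-s}. \tag{14}
$$
Set
$$
C_1=\max\big(2,\ \nu^2/2,\ \gamma\nu\,\mathbb E[ST]\big),\qquad H(s)=C_1\big(e^{-s}+e^{s-\ell}\big).
$$

**Case $g<g_c$.** Let $\theta=\min(1,\nu/2-\alpha)$, fix $C_2>\max(\alpha,C_1/\theta)$, and put
$$
w(s)=C_2\big(e^{-\theta s}+e^{\theta(s-\ell)}\big).
$$
We claim that $\rho>\alpha-w$ on $[0,\ell]$. This holds at $s=0$, since $\rho>0$. At a first point of equality we would have $0<\rho<\alpha$. Then (12) and (14) would give
$$
\rho'\ge(\alpha-\rho)(\nu-\alpha-\rho)-H\ge2\theta w-\frac{C_1}{C_2}w>\theta w\ge(\alpha-w)'.
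$$
This is impossible at a first point of equality, so the claim holds.

Hence $k_-\rho\ge\alpha-w-\alpha e^{s-\ell}$ on $[0,\ell]$. The integral in (13) is at least $\alpha\ell-C$, which is the lower bound in (a).

**Case $g\ge g_c$.** Put $\omega=\rho-\nu/2$. Since $\rho^2\le2\omega^2+\nu^2/2$, Eqs. (12) and (14) give
$$
\omega'\ge\omega^2+\eta^2-H\,(1+\omega^2). \tag{15}
$$
Let $s_1=\log(260\,C_1)$. On $[s_1,\ell-s_1]$ we have $H\le1/130$. On this interval, (15) gives $\omega'\ge\omega^2/2$ whenever $|\omega|\ge\frac18$.

This inequality confines $\omega$ on both sides. A solution starting below $-\frac18$ reaches $-\frac18$ within time $16$ and cannot cross back. A solution that reaches $\frac18$ blows up within time $16$. Our solution is finite, so
$$
|\omega|\le\tfrac18\quad\text{on}\quad I=[s_2,\ell-s_2],\qquad s_2=s_1+16 .
$$

On $I$ define $\tilde\omega=\omega+4C_1(e^{s-\ell}-e^{-s})$. Then $|\tilde\omega-\omega|\le4H$, so $|\tilde\omega|<1$ and
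$$
\tilde\omega^2\le\omega^2+H+16H^2\le\omega^2+2H .
$$
Since $\tilde\omega'=\omega'+4H$, inequality (15) yields
$$
\tilde\omega'\ge\tilde\omega^2+\eta^2\quad\text{on } I .
$$

If $\eta>0$, then $\arctan(\tilde\omega/\eta)$ increases at rate at least $\eta$ on $I$. Hence $\ell\le\pi/\eta+2s_2$, and this is also true when $I$ is empty. This proves (b).

If $\eta=0$, comparison with the exact solution gives $\tilde\omega(s)\ge-1/(s-s_2+1)$ on $I$. On this interval $\rho$ is bounded and $\int H$ is bounded uniformly in $\ell$. By (14), for large $\ell$,
$$
\int_Ik_-\rho\,ds\ge\frac\nu2\,\ell-\log\ell-C .
$$
With (13), this is the lower bound in (a) at $g=g_c$. Proposition 2.6 is proved. ∎

### B.4 Proof of Theorem 1.3

Let $j_n=\mathcal J^{l_0,l_0+n}=\mathbb E\,u_n(t_{l_0})$. This sequence is nondecreasing, and its generating function is $G_\varepsilon=\mathbb E\,G_\varepsilon(t_{l_0})$.

**Parts 1 and 2.** Proposition 2.6(a) gives $\varepsilon G_\varepsilon\asymp\Lambda(1/\varepsilon)$. By monotonicity, $j_n(1+\varepsilon)^{-n}\le\varepsilon G_\varepsilon$. Taking $\varepsilon=1/n$ gives $j_n\le C\Lambda(n)$ for large $n$.

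For the lower bound take $\varepsilon=K/n$, with $K\ge1$ fixed and $n$ large. For $k>n$ we have $\Lambda(k)\le(k\varepsilon)^{\nu/2}\Lambda(1/\varepsilon)$ and $(1+\varepsilon)^{-k}\le e^{-k\varepsilon/2}$. Therefore
$$
c\,\Lambda(1/\varepsilon)\le\varepsilon G_\varepsilon\le j_n+\varepsilon\sum_{k>n}(1+\varepsilon)^{-k}j_k\le j_n+C'e^{-K/4}\Lambda(1/\varepsilon),
$$
with $c$ and $C'$ independent of $K$. Choose $K$ so that $C'e^{-K/4}\le c/2$. Then $j_n\ge\frac c2\Lambda(n/K)\ge c'\Lambda(n)$.

**Part 3.** We first show that the growth rate exists. Put $a_n=\sup_{t\ge\beta}u_n(t)$. By Lemma A.2, this is also the supremum of $u_n(t,r)$. Positivity of (4) gives $a_{n+k}\le a_na_k$. So $\lambda=\lim n^{-1}\log a_n$ exists and is finite, and $\limsup n^{-1}\log j_n\le\lambda$.

Fix $\tau>\beta$ and put $a_n^\tau=\sup_{\beta\le t\le\tau}u_n(t)$. By (4),
$$
a_{n+1}\le\max\big(a^\tau_{n+1},\,(1+\gamma/\tau)\,a_n\big).
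$$
Since $a_n^\tau$ is nondecreasing in $n$, induction gives $a_n\le(1+\gamma/\tau)^na_n^\tau$.

Choose $k$ with $k\beta\ge\tau$. Keep only the first term of (4) for $k$ steps, and then apply part 3 of Lemma A.2:
$$
j_{n+k}\ge\mathbb E\,u_n(t_{l_0+k})\ge a_n^\tau\;\mathbb E\big[(\beta/t_{l_0+k})^{d/2}\big].
$$
Thus $\liminf n^{-1}\log j_n\ge\lambda-\gamma/\tau$. Letting $\tau\to\infty$ gives $j_n=e^{\lambda n+o(n)}$.

The recurrence (4) does not involve $x$ or $l_0$, and this argument works with any smaller positive $\beta$. So $\lambda$ does not depend on $x$ or $l_0$.

The series $G_\varepsilon$ converges when $\log(1+\varepsilon)>\lambda$ and diverges when $\log(1+\varepsilon)<\lambda$. By Proposition 2.6(b),
$$
\lambda\ge\log\big(1+e^{-\pi/\eta-C}\big)>0 .
$$
Condition (3) has not been used in Part 3 up to this point, which proves the last claim of Remark 1.4. For small $\eta$, Proposition 2.6(c) gives $\lambda\le e^{-\pi/\eta+C}$. With $\xi=1/\lambda$ we obtain
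$$
\log\xi=\frac\pi\eta+O(1),\qquad \eta=\frac{N-3}4\sqrt{g/g_c-1}.
$$

The constants in (b) and (c) are explicit continuous functions of $\nu$, $\beta$, $\gamma$ and $\mathbb E[ST]$. These quantities depend continuously on $(\sigma_w,\sigma_b)$, which gives the stated uniformity. ∎
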